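\documentclass[twocolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newcommand{\tw}{\mathrm{tw}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Nb}{\bar{\mathcal{N}}}

\begin{document}

\title{Treewidth Bounds on the Message Size of Delay-Tolerant Linear Iterations beyond Diagonal Dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalised diagonal dominance allows a sparse linear system $Ax=b$ to be solved with scalar messages under arbitrary communication delays. This paper bounds the message size that is needed without this assumption. We consider stationary linear iterations whose coefficients are fixed rational functions of local data and of constants tuned to a bound $\kappa$ on $\|A\|$ and $\|A^{-1}\|$. The state must converge to a unique limit under all bounded delays, which may reorder messages, and the message size must not depend on $\kappa$. On a bounded-degree network with $n$ nodes and treewidth $t$, we give such a solver for all invertible systems with messages of $O(t\log n)$ scalars. We prove that $\Omega(t^{1/10})$ scalars are necessary, and $\Omega(t)$ if the network is planar. On the square grid the optimal size is $\Theta(\sqrt n)$. On certain bounded-degree networks, $\Omega(n/\log n)$ scalars are necessary even for symmetric positive definite matrices that miss diagonal dominance by an arbitrarily small factor. The solver uses very small step sizes, and no practical convergence rate is claimed.
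\end{abstract}

\section{Introduction}

Cai, Zhang and Fu \cite{CZF} extended Gaussian belief propagation (BP) to asymmetric linear systems. In their formulation each node computes only its own unknown, with storage and computation proportional to its degree. They proved convergence under generalised diagonal dominance, which is equivalent to walk summability \cite{MJW}. They contrasted their method with the solver of Mou, Liu and Morse \cite{MLM}, which needs no such assumption but keeps all $n$ unknowns at every node. They also asked for conditions weaker than walk summability, and for extensions to time-varying networks.

On a fixed synchronous network, the assumption is easy to remove if speed is ignored: a gradient iteration on the normal equations uses two scalars per node. The difficulty appears when the links have unknown, time-varying delays. Chazan and Miranker \cite{CM} showed that a given scalar iteration $x\leftarrow Rx+b$ converges under all delays exactly when $\rho(|R|)<1$. For the Jacobi method this is again generalised diagonal dominance. Related conditions underlie the asynchronous convergence of Gaussian BP \cite{MVR} and of many other methods \cite{BT,HH,PZH}. Positive definite systems can be handled when the delays or step sizes are restricted \cite{ADG,CMa}. Such restrictions can be avoided by keeping a full copy of the solution at each node \cite{LMM,WLMJ}.

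The theorem of \cite{CM} concerns one given iteration. It leaves open whether a better iteration, with a few auxiliary variables per node, could solve every system under every delay pattern. In other words, is the contrast drawn in \cite{CZF} between small messages and general matrices unavoidable?

We answer this question for stationary linear iterations whose coefficients are rational in local data and in tuning constants, and whose message size does not depend on the conditioning. On bounded-degree networks, the answer is controlled by treewidth, that is, by how far the network is from being acyclic.

First, we give a solver for all invertible systems whose message size is at most a constant times the treewidth times $\log n$. Each node lets its own estimate diffuse over a region of the network and reads it back. The estimate then suffers the same delays as the corrections applied to it, and this makes the iteration stable.

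Second, we prove that a $g\times g$ grid minor forces messages of $\Omega(g)$ scalars. This matches the solver up to a logarithm on planar networks, and up to a polynomial and a logarithm in general. The bound allows node identities, full knowledge of the topology, any fixed amount of storage and arbitrarily slow convergence.

Third, we show that the dominance threshold is sharp. For every $\delta>0$, positive definite matrices with $\sum_{j\ne i}|a_{ij}|\le(1+\delta)a_{ii}$ can require $\Omega(n/\log n)$ scalars per message, although each node holds only $O(1)$ data. Thus the $n$-dimensional messages of \cite{MLM,LMM} are of nearly optimal size in the worst case.

The lower bounds use arbitrarily ill-conditioned matrices and arbitrarily long delays. They do not cover synchronisers \cite{Awerbuch}, diminishing step sizes, or coefficients that are updated indefinitely by nonlinear messages, as in BP itself.

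\section{Problem Formulation and Preliminaries}

\subsection{Problem Formulation}

Let $\G=\{\mathcal V,\mathcal E\}$ be an undirected graph with $n$ nodes, maximum degree $\Delta$ and treewidth $\tw(\G)$. Write $\Nb_i$ for the set consisting of node $i$ and its neighbours. Let $\mathcal A(\G)$ be the set of invertible real matrices with $a_{ij}=0$ for $j\notin\Nb_i$. Node $i$ wants the $i$-th entry of $x^\star=A^{-1}b$. As in \cite{CZF}, it knows $b_i$ and the $i$-th row and column of $A$. We call this row and column its {\em data}.

In a {\em local linear iteration}, node $i$ has a state $z_i$ in a fixed finite-dimensional space $Z_i$ and runs
\begin{align}
z_i(k+1)&=T_{ii}z_i(k)+\sum_{j\ne i}T_{ij}z_j(k-d_{ij}(k))+B_ib_i,\nonumber\\
\hat x_i(k)&=C_iz_i(k), \label{iter}
\end{align}
where $T_{ij}=0$ for $j\notin\Nb_i$. The entries of $T_{ij}$ are fixed rational functions of the data of $i$ and $j$ and of a finite vector $\alpha$ of {\em tuning constants}. The entries of $B_i$ and $C_i$ are fixed rational functions of $\alpha$ and the data of $i$. All these functions may depend on $\G$, $i$ and $j$ in any way.

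The integer delays are {\em bounded} if $0\le d_{ij}(k)\le\min\{k,D\}$ for some finite $D$, which the nodes do not know. Messages may be lost, reused or received out of order. All components of one message share the same delay, and a node reads its own state without delay.

Let $r_j$ be the rank of the matrix obtained by stacking the blocks $T_{ij}$, $i\ne j$. This is the number of scalars that node $j$ has to broadcast per iteration. The {\em message size} is the largest $r_j$ over all nodes and inputs. It is at most the largest storage $\dim Z_j$.

\begin{defn}\label{def:solver}
A local linear iteration is a {\em delay-tolerant solver} for a class $\mathcal A\subset\mathcal A(\G)$ if for every $\kappa\ge1$ there is a tuning $\alpha$ with the following property. For all $b$ and all $A\in\mathcal A$ with $\|A\|_2,\|A^{-1}\|_2\le\kappa$, the coefficients are defined, the state converges to one and the same limit for all initial states and all bounded delays, and $\hat x(k)\to x^\star$. The least message size of a delay-tolerant solver for $\mathcal A(\G)$ is denoted by $\beta(\G)$.
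\end{defn}

Write $T=\{T_{ij}\}$, $B=\mathrm{diag}\{B_i\}$ and $C=\mathrm{diag}\{C_i\}$. Taking zero delays shows that a solver satisfies
\begin{align}
\rho(T)<1,\qquad C(I-T)^{-1}B=A^{-1}. \label{exact}
\end{align}

\begin{rem}\label{rem:base}
By \cite{CM}, the Jacobi method is a delay-tolerant solver with scalar messages for the generalised diagonally dominant matrices on any network. Without delays, the simultaneous updates $x\leftarrow x-\gamma A^Ty$ and $y\leftarrow Ax-b$ with $0<\gamma<\kappa^{-2}$ solve all the systems in Definition~\ref{def:solver} with two scalars per node. So large messages can be forced only by the combination of delays and non-dominance.
\end{rem}

\subsection{Block Walk Summability and Dominance}

A {\em walk} of length $|w|=\ell$ is a sequence of nodes $w=(w_0,\ldots,w_\ell)$, in which consecutive nodes may coincide. Its weight is $T_w=T_{w_\ell w_{\ell-1}}\cdots T_{w_1w_0}$, with $T_w=I$ if $\ell=0$. We call $T$ {\em block walk-summable} if $\sum_w\|T_w\|_2<\infty$. The norm is taken after the blocks are multiplied, so signals that follow the same sequence of nodes are allowed to cancel.

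\begin{lem}\label{lem:suff}
If $T$ is block walk-summable, then (\ref{iter}) converges to its unique fixed point under all bounded delays. On a compact set of block walk-summable matrices, $s_\ell=\sum_{|w|=\ell}\|T_w\|_2$ decays geometrically and uniformly.
\end{lem}

\begin{IEEEproof}
We have $s_{\ell+\ell'}\le s_\ell s_{\ell'}$, and $s_\ell<1$ for some $\ell$. The last inequality persists near $T$, which gives the second claim and $\rho(T)<1$. Expand the error at time $k$ by (\ref{iter}) until time $0$ is reached. The result is a sum of terms $T_we_{w_0}(0)$ over distinct walks of length at least $k/(D+1)$, where $e(0)$ is the initial error. This sum tends to zero.
\end{IEEEproof}

For a converse we need a block form of irreducibility. A family of subspaces $U_i\subset Z_i$ is {\em invariant} if $T_{ij}U_j\subset U_i$ for all $i,j$. Take a maximal chain of invariant families. The systems induced on the successive quotients are the {\em factors} of $T$. Each factor is {\em irreducible}: its only invariant families are zero and the whole. In bases adapted to the chain, all the $T_{ij}$ are block triangular, with the factors on the diagonal.

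We call a system {\em dominant} if there are norms $\|\cdot\|_i$ on its spaces such that
\begin{align}
\sum_i\|T_{ij}z\|_i\le\|z\|_j\qquad\text{for all }j\text{ and }z\in Z_j. \label{dom}
\end{align}
For scalar blocks, this implies that $I-T$ is weakly column diagonally dominant after scaling. The next lemma is a block counterpart of the necessity result in \cite{CM}. It is proved in the Appendix.

\begin{lem}\label{lem:nec}
Suppose that, for $b=0$, every trajectory of (\ref{iter}) with bounded delays is bounded. Then every factor of $T$ is dominant.
\end{lem}

\section{Distributed Solver and Main Results}

The solver is organised by nested dissection \cite{George}. Let $\G^2$ be the graph that joins nodes at distance one or two in $\G$. In each component of $\G^2$, choose a root and delete it. Treat the remaining components recursively, making their roots its children. Let $h$ be the largest number of nodes on a root-to-leaf path of the resulting forest, and make the choices so as to minimise $h$. Nodes adjacent in $\G^2$ are always related as ancestor and descendant.

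The {\em region} $\mathcal R_v$ of node $v$ is the union of the sets $\Nb_u$, where $u$ ranges over $v$ and its descendants. It is connected in $\G$. Each $\Nb_i$ is a clique in $\G^2$, so it lies on one root-to-leaf path. Hence node $i$ belongs to at most $h$ regions.

\begin{algorithm}[h]
\caption{(Delay-Tolerant Solver)}\label{alg1}
\begin{itemize}
\item \textbf{Initialization:} Node $i$ stores scalars $x_i$, $y_i$, and $c_i^v$ for each $v$ with $i\in\mathcal R_v$. Their initial values are arbitrary.
\item \textbf{Main loop:} Put $\tilde c_j^v=c_j^v$ for $j\ne v$ and $\tilde c_v^v=(c_v^v+x_v)/2$. From its own current values and the possibly delayed values of its neighbours, node $i$ computes
\begin{align}
c_i^v(k+1)&=\frac{1}{|\Nb_i\cap\mathcal R_v|}\sum_{j\in\Nb_i\cap\mathcal R_v}\tilde c_j^v, \label{upc}\\
x_i(k+1)&=c_i^i(k+1)-\gamma_i\sum_{j\in\Nb_i}a_{ji}y_j, \label{upx}\\
y_i(k+1)&=\sum_{j\in\Nb_i}a_{ij}x_j-b_i. \label{upy}
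\end{align}
It broadcasts these values in one message and outputs $\hat x_i=x_i$.
\end{itemize}
\end{algorithm}

The solver is stated in Algorithm~\ref{alg1}. Its tuning constants are the step sizes $\gamma_i$. Theorem~\ref{thm:1} below is proved in Section~\ref{sec:upper}, and Theorems~\ref{thm:2} and~\ref{thm:3} in Section~\ref{sec:lower}. The symbol $c_0$ denotes a positive absolute constant.

\begin{thm}\label{thm:1}
For every $\G$, with step sizes that depend only on $\G$ and $\kappa$, Algorithm~\ref{alg1} is a delay-tolerant solver for $\mathcal A(\G)$. Consequently,
\begin{align*}
\beta(\G)\le h+2\le(\Delta+1)(\tw(\G)+1)(1+\log_2n)+2.
\end{align*}
\end{thm}

\begin{thm}\label{thm:2}
Suppose $\G$ has a $g\times g$ grid minor, $g\ge2$. Then every delay-tolerant solver for $\mathcal A(\G)$, in the sense of Definition~\ref{def:solver}, has message size at least $c_0g$.
\end{thm}

\begin{thm}\label{thm:3}
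For infinitely many $n$, there is a network $\G$ with $n$ nodes and $\Delta\le7$ for which the following holds for every $\delta>0$. Every delay-tolerant solver, in the sense of Definition~\ref{def:solver}, for the symmetric positive definite matrices in $\mathcal A(\G)$ with
\begin{align}
\sum_{j\ne i}|a_{ij}|\le(1+\delta)a_{ii}\qquad\text{for all }i \label{near}
\end{align}
has message size at least $c_0n/\log n$.
\end{thm}

Both lower bounds remain valid if every node may read the messages of every other node.

Treewidth at least $g^9\,\mathrm{polylog}(g)$ forces a $g\times g$ grid minor \cite{CT}, and for planar graphs treewidth at least $6g$ suffices \cite{RST}. Also, $\beta(\G)\ge1$ whenever $\G$ has an edge. This gives the following consequence.

\begin{cor}\label{cor}
On networks of bounded degree with at least one edge,
\begin{align*}
\Omega(\tw(\G)^{1/10})\le\beta(\G)\le O(\tw(\G)\log n).
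\end{align*}
If $\G$ is planar, then $\beta(\G)=\Omega(\tw(\G))$.
\end{cor}

In particular, on any bounded-degree family of unbounded treewidth, no delay-tolerant solver for all invertible systems meets the storage constraint of \cite{CZF}.

\section{Convergence Analysis of the Solver}\label{sec:upper}

We choose the step sizes one after another, as in the Fisher--Fuller theorem \cite{FF}. Each signed feedback loop is added to a positive loop that runs over the same walks. This resembles the offset used by Turakainen \cite{Tur} to turn weighted automata into stochastic ones.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:1}]
The values $x=x^\star$, $y=0$ and $c_i^v=x_v^\star$ form a fixed point. By Lemma~\ref{lem:suff}, it suffices to make $T$ block walk-summable on the compact set of all $A\in\mathcal A(\G)$ with $\|A\|_2,\|A^{-1}\|_2\le\kappa$. We may take $b=0$.

Call each stored scalar a {\em register}. An entry of $T_w$ is the sum of the weights of all paths between two given registers whose sequence of nodes is $w$. Order the nodes so that descendants precede their ancestors. Start with the subsystem formed by the registers $y_i$, whose matrix is zero. For each node $v$ in turn, we add the registers $c_i^v$ and $x_v$, and choose $\gamma_v$ so that block walk summability is preserved.

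Consider first the registers $c_i^v$ without $x_v$. They are not coupled to the earlier registers. Read backwards, (\ref{upc}) describes a random walk on the connected set $\mathcal R_v$ that stops with probability $1/2$ at each arrival at $v$. Its weights are summable. So the enlarged subsystem $T'$ is block walk-summable.

Now add $x_v$. For a walk $w$ from $v$ to $v$ of positive length, let $f_w$ be the total weight of the register paths over $w$ that start and end at $x_v$ and avoid it in between. Such a path runs either through the registers $c_i^v$ (possibly none) or through the earlier registers. Accordingly,
\begin{align*}
f_w=\pi_w-\gamma_v\psi_w,
\end{align*}
where $\pi_w$ and $\psi_w$ do not depend on $\gamma_v$. These weights have three properties.

(i) The $\pi_w$ are the probabilities of the stopped random walk. They do not depend on $A$, they sum to one, and $\pi_w>0$ whenever $w$ stays in $\mathcal R_v$ and uses only edges of $\G$ and self-steps.

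(ii) If $\psi_w\ne0$, then $\pi_w>0$. Indeed, a path passes from $x_u$ through some $y_j$ to $x_{u'}$ only if $u$ and $u'$ are equal or adjacent in $\G^2$. The proper ancestors of $v$ have not yet been added. By induction along the path, each intermediate $x_u$ therefore belongs to a descendant of $v$. All the registers visited are then located in $\mathcal R_v$.

(iii) We have $\sum_w\psi_w\ge\kappa^{-2}$. To see this, hold $x_v=1$ and hold $x_u=0$ for all later nodes $u$. Then $\sum_w\psi_w$ is the value of $(A^Ty)_v$ at the unique fixed point of the earlier registers. To exhibit this fixed point, choose the earlier entries of $x$ to minimise $\|Ax\|_2$, and put $y=Ax$ and $c_i^u=x_u$. Since $(A^Ty)_u=0$ for every earlier $u$, equations (\ref{upc})--(\ref{upy}) hold for the earlier registers. Moreover,
\begin{align*}
(A^Ty)_v=x^TA^Ty=\|Ax\|_2^2\ge\kappa^{-2}.
\end{align*}

By Lemma~\ref{lem:suff}, there is an $\ell$, independent of $A$, with $\sum_{|w|>\ell}|\psi_w|\le\kappa^{-2}/4$. By (ii) and compactness, we can choose $\gamma_v>0$ such that $\gamma_v|\psi_w|\le\pi_w$ for all $A$ and all $|w|\le\ell$. Then
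\begin{align*}
\sum_w|f_w|&=1-\gamma_v\sum_w\psi_w+2\sum_w\max\{\gamma_v\psi_w-\pi_w,0\}\\
&\le1-\gamma_v\kappa^{-2}/2<1.
\end{align*}

Cut each register path of the new subsystem at its visits to $x_v$, and group the pieces by their sequences of nodes. The paths that avoid $x_v$, the first pieces and the last pieces have absolutely summable grouped weights, because $T'$ is block walk-summable. The middle pieces contribute a factor of at most $(1-\sum_w|f_w|)^{-1}$. This completes the induction.

Each node has at most $h+2$ registers. We bound $h$ by the usual separator argument \cite{BGHK}. Every subgraph of $\G$ has a set of at most $\tw(\G)+1$ nodes whose removal leaves components of at most half its size. Applying this recursively gives at most $1+\log_2n$ levels of separators. Give each node the first level at which it lies in or next to a separator, and always choose a root of least level. After the nodes of level at most $\ell$ are deleted from $\G^2$, each remaining component lies within one component left in $\G$ by the separators of level at most $\ell$. It therefore contains at most $(\Delta+1)(\tw(\G)+1)$ nodes of level $\ell+1$. Summing over the levels gives the bound.
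\end{IEEEproof}

\section{Lower Bound Analysis for Loopy Graphs}\label{sec:lower}

The proof compares two counts. A stable iteration with small messages can have only a few slowly decaying modes that spread over many nodes. On the other hand, we construct matrices with a large kernel whose singularity cannot be seen from the data of any small set of nodes. Near such a matrix, a solver needs many of these modes.

\subsection{A Trace Bound}

For $S\subset\mathcal V$, let $T_S$ be the principal block submatrix of $T$ on $S$. When $I-T_S$ is invertible, define the {\em exit matrices}
\begin{align*}
X_S(i,j)=\sum_{l\in S}T_{il}\,[(I-T_S)^{-1}]_{lj},\qquad j\in S,\ i\notin S.
\end{align*}
Fix a set $\mathcal M$ of {\em marked} nodes and an integer $1\le\sigma<|\mathcal M|$. Call $S$ {\em small} if it contains at most $\sigma+1$ marked nodes. For $i,j\in\mathcal M$ and $2\le\ell\le\sigma+1$, put
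\begin{align*}
\Phi^{(\ell)}_{ij}=\sum X_{S_{\ell-1}}(i_\ell,i_{\ell-1})\cdots X_{S_1}(i_2,i_1).
\end{align*}
The sum is over all sequences of distinct marked nodes with $i_1=j$ and $i_\ell=i$, and $S_a=(\mathcal V\setminus\mathcal M)\cup\{i_1,\ldots,i_a\}$. Finally, let
\begin{align*}
\Phi=\frac1\sigma\sum_{\ell=2}^{\sigma+1}\Phi^{(\ell)}.
\end{align*}
Thus $\Phi$ follows a walk until it has met a random number of distinct marked nodes. It is defined whenever $I-T_S$ is invertible for all small $S$.

\begin{lem}\label{lem:fixed}
If $I-T_S$ is invertible for all small $S$, then $1$ is an eigenvalue of $\Phi$ with multiplicity at least $\dim\ker(I-T)$.
\end{lem}

\begin{IEEEproof}
Let $u=uT$ be a row vector. Solving for the blocks in a small set $S$ gives $u_j=\sum_{i\notin S}u_iX_S(i,j)$ for $j\in S$. Repeated substitution shows that the restriction of $u$ to $\mathcal M$ is fixed by each $\Phi^{(\ell)}$. Taking $S=\mathcal V\setminus\mathcal M$ shows that this restriction determines $u$.
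\end{IEEEproof}

\begin{lem}\label{lem:trace}
Suppose $\rho(T)<1$, every factor of $T$ is dominant, and $r_j\le r$ for all $j$. Then every $I-T_S$ is invertible, and
\begin{align}
|\tr\,\Phi^k|\le r|\mathcal M|/\sigma\qquad\text{for all }k\ge1. \label{trace}
\end{align}
\end{lem}

\begin{IEEEproof}
Suppose $I-T_S$ is singular. By triangularity, the same is true in some factor, and we work in that factor. Take a row vector $u=uT_S\ne0$ and extend it by zero. Let $\mu>0$ be the largest dual norm of its blocks, and put $K_j=\{z:u_jz=\mu\|z\|_j\}$. For $j\in S$ and $z\in K_j$,
\begin{align*}
\mu\|z\|_j=\sum_iu_iT_{ij}z\le\mu\sum_i\|T_{ij}z\|_i\le\mu\|z\|_j.
\end{align*}
Hence $T_{ij}z\in K_i$ for every $i$. For $j\notin S$ we have $K_j=\{0\}$. The spans of the $K_j$ thus form a nonzero invariant family. By irreducibility, the factor has zero spaces outside $S$. It then has eigenvalue $1$, which contradicts $\rho(T)<1$.

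Next, consider any one factor. Induction on the length in (\ref{dom}) shows that
\begin{align}
\sum_{w\in\mathcal W}\|T_wz\|\le\|z\|_j \label{kraft}
\end{align}
for any set $\mathcal W$ of walks from $j$ in which no walk is a proper initial segment of another. Here each norm is that of the final node.

Replace $T$ by $\lambda T$ with $0<\lambda<1$, so that all walk sums converge absolutely. Then $\Phi^{(\ell)}_{ij}$ is the sum of the weights of the walks from $j$ that stop on reaching their $\ell$-th distinct marked node, this node being $i$. We apply (\ref{kraft}) twice. For fixed $\ell$, it applies to these walks as $i$ varies. For fixed $i$, it applies as $\ell$ varies, because each of the walks ends at its first visit to $i$. Letting $\lambda\to1$, we obtain
\begin{align*}
\sum_i\|\Phi_{ij}z\|_i\le\|z\|_j,\qquad\|\Phi_{ij}z\|_i\le\|z\|_j/\sigma.
\end{align*}
It follows that $(\Phi^k)_{jj}$ has norm at most $1/\sigma$ in each factor. For the original $T$, all eigenvalues of $(\Phi^k)_{jj}$ therefore have modulus at most $1/\sigma$.

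Finally, suppose $T_{ij}z=0$ for all $i\ne j$. Then $X_S(i,j)(I-T_{jj})z=T_{ij}z=0$. So the $j$-th block column of $\Phi$ vanishes on a subspace of codimension $r_j$, and $(\Phi^k)_{jj}$ has rank at most $r$. Its trace is at most $r/\sigma$ in modulus. Summing over $j\in\mathcal M$ gives (\ref{trace}).
\end{IEEEproof}

\subsection{A Locally Invisible Singularity}

Let $N\ge16$ be a power of two, let $s=N/8$, and let $L\ge2$. Define the $N\times s$ matrix $F$ by $F_{jk}=\cos(2\pi jk/N)$ for $0\le j<N$ and $0\le k<s$. For parameters $\theta=(\theta_{j\ell})$ in the box $\Theta=[-2,2]^{NL}$, put
\begin{align}
\eta_j=\prod_{\ell=1}^L\theta_{j\ell},\qquad M(\theta)=F^T\mathrm{diag}\{\eta_j\}F. \label{M}
\end{align}
The columns of $F$ are nonzero and orthogonal, so $\det M(\theta)$ is a nonzero polynomial. We call $(\theta_{j1},\ldots,\theta_{jL})$ the $j$-th {\em chain}. The next lemma uses the familiar fact that products of low-degree Reed--Solomon codewords still have few zeros.

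\begin{lem}\label{lem:hide}
There is a random $\theta^0\in\Theta$ with $M(\theta^0)=0$ such that any set of at most $NL/2$ of its coordinates has a joint density.
\end{lem}

\begin{IEEEproof}
Let $\mathcal C$ be the space of all $\eta\in\mathbb R^N$ with $F^T\mathrm{diag}\{\eta_j\}F=0$. Its orthogonal complement is spanned by entrywise products of two columns of $F$. These are samples of trigonometric polynomials of degree at most $2s-2$. A nonzero vector in the complement thus has at most $4s-4<N/2$ zeros. Hence $\mathcal C$ projects onto any set of at most $N/2$ coordinates.

Choose $\eta$ uniformly in the unit ball of $\mathcal C$. Choose the $\theta^0_{j\ell}$ with $\ell<L$ independently and uniformly in $[1,2]$, and determine $\theta^0_{jL}$ from (\ref{M}). A set of at most $NL/2$ coordinates contains at most $N/2$ complete chains, and the corresponding $\eta_j$ have a joint density. Given $\eta$, whose entries are almost surely nonzero, the chains are independent and any $L-1$ members of a chain have a joint density. A complete chain is a diffeomorphic image of $\eta_j$ and its first $L-1$ members. The claim follows.
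\end{IEEEproof}

\begin{lem}\label{lem:key}
Let $A(\theta)$, $\theta\in\Theta$, be matrices with entries polynomial in $\theta$ and with $\dim\ker A(\theta)=\dim\ker M(\theta)$. Suppose that the data of each node involve at most $q$ parameters, that each parameter occurs in the data of between $1$ and $q$ nodes, and that $NL\ge8q$. Then any delay-tolerant solver for a class containing all the invertible $A(\theta)$ has message size $r\ge N/(32q^2)$.
\end{lem}

\begin{IEEEproof}
Mark the nodes whose data involve a parameter, so that $NL/q\le|\mathcal M|\le qNL$. Take $\sigma=\lfloor NL/(2q)\rfloor-1$, which is at least $NL/(4q)\ge2$. The data of a small set then involve at most $NL/2$ parameters. Put $\tau=r|\mathcal M|/\sigma\le4q^2r$. It suffices to prove $s\le\tau$.

Let $\Theta_\kappa$ be the set of $\theta\in\Theta$ with $\|A(\theta)\|_2,\|A(\theta)^{-1}\|_2\le\kappa$. These sets increase with $\kappa$, their union is dense in $\Theta$, and for large $\kappa$ they contain a fixed ball. For each large integer $\kappa$, take a tuning from Definition~\ref{def:solver}. The resulting $T^\kappa,B^\kappa,C^\kappa$ and $\Phi^\kappa$ are rational in $\theta$, with degrees bounded independently of $\kappa$. By Lemmas~\ref{lem:nec} and~\ref{lem:trace}, both (\ref{exact}) and (\ref{trace}) hold on $\Theta_\kappa$.

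{\em Choice of a singular point.} For each small $S$, multiply together the denominators of all entries of $T_S^\kappa$, those of $B_i^\kappa$ and $C_i^\kappa$ for $i\in S$, and the numerator of $\det(I-T_S^\kappa)$. The product $P_S^\kappa$ is a nonzero polynomial of bounded degree in a fixed set of at most $NL/2$ parameters. Scale its coefficient vector to have norm one. Along a subsequence of $\kappa$, each $P_S^\kappa$ converges to a nonzero polynomial $P_S$. Put $P^\kappa=\prod_SP_S^\kappa$ and $P=\prod_SP_S$. By Lemma~\ref{lem:hide}, we can fix $\theta^0$ with
\begin{align*}
M(\theta^0)=0,\qquad P(\theta^0)\ne0.
\end{align*}
Every pair of nodes is a small set. So for large $\kappa$ in the subsequence, $T^\kappa$, $B^\kappa$ and $C^\kappa$ are continuous at $\theta^0$, and $I-T_S^\kappa(\theta^0)$ is invertible for all small $S$.

{\em Many eigenvalues equal one.} Fix such a $\kappa$. The equality in (\ref{exact}) holds on a ball, so it is an identity of rational functions. Let $\theta\to\theta^0$ through points where both sides are defined. Then $s$ singular values of $A(\theta)^{-1}$ tend to infinity. Since $B^\kappa$ and $C^\kappa$ stay bounded, the same is true of $(I-T^\kappa(\theta))^{-1}$. Hence $\dim\ker(I-T^\kappa(\theta^0))\ge s$. By Lemma~\ref{lem:fixed}, $\Phi^\kappa(\theta^0)$ has at least $s$ eigenvalues equal to $1$.

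{\em The trace bound persists.} There is a fixed integer $e$ such that, for each $k$,
\begin{align*}
Q_k^\kappa=(P^\kappa)^{ek}\,\tr\,(\Phi^\kappa)^k
\end{align*}
is a polynomial of degree bounded independently of $\kappa$. On $\Theta_\kappa$ we have $|Q_k^\kappa|\le\tau|P^\kappa|^{ek}$. This bounds $Q_k^\kappa$ on a fixed ball, and so bounds its coefficients. Along a diagonal subsequence, $Q_k^\kappa\to Q_k$ for every $k$. The inequality $|Q_k|\le\tau|P|^{ek}$ holds on a dense subset of $\Theta$, hence at $\theta^0$. Therefore $\tr\,\Phi^\kappa(\theta^0)^k$ converges to a number $p_k$ with $|p_k|\le\tau$.

By Newton's identities, the eigenvalues of $\Phi^\kappa(\theta^0)$ converge to a multiset $\{\lambda_a\}$ with power sums $p_k$. For $0<x<1$,
\begin{align*}
\Big|\sum_a\frac{\lambda_ax}{1-\lambda_ax}\Big|=\Big|\sum_{k\ge1}p_kx^k\Big|\le\frac{\tau x}{1-x},
\end{align*}
where the equality holds near zero and extends by analyticity. Multiply by $1-x$ and let $x\to1$. This shows that at most $\tau$ of the $\lambda_a$ equal $1$. At least $s$ of them do, so $s\le\tau$.
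\end{IEEEproof}

\begin{rem}\label{rem:borel}
If the solver has no tuning constants, its coefficients may be arbitrary Borel functions of the same data. Indeed, $A(\theta)$ is invertible for almost all $\theta$, so Lemmas~\ref{lem:trace} and~\ref{lem:hide} show that $I-T_S(\theta^0)$ is almost surely invertible for each small $S$. Borel functions are approximately continuous almost everywhere. So almost surely there are invertible $A(\theta)$ with $\theta\to\theta^0$ along which all the coefficients converge to their values at $\theta^0$. The singular value argument and (\ref{trace}) then pass directly to the limit.
\end{rem}

\subsection{Realisation on a Network}

It remains to turn (\ref{M}) into sparse matrices. A {\em circuit} is a directed graph with a weight $W_{vu}$ on each arc $u\to v$. Its equations are $\xi_v=\sum_uW_{vu}\xi_u$, and its matrix is $H=I-W$.

Take an acyclic circuit with $s$ inputs $x$ and $s$ outputs $x+M(\theta)x$, built as follows. It computes $Fx$, sends the $j$-th result along a separate path with weights $\theta_{j1},\ldots,\theta_{jL}$, applies $F^T$, and adds $x$. Close the circuit by an arc of weight one from each output to the corresponding input. Using two-input additions and copying nodes, we arrange that each node has at most three arcs, at most two of them incoming.

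A solution of $H(\theta)\xi=0$ is determined by its input values, which are subject only to $x=x+M(\theta)x$. Hence
\begin{align}
\dim\ker H(\theta)=\dim\ker M(\theta). \label{ker}
\end{align}
Each parameter occurs in the data of two nodes, and the data of each node involve at most two parameters. Subdividing arcs by copying nodes preserves these properties.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:2}]
Take $L=N$, and compute $F$ and $F^T$ by rectangular arrays with one addition per matrix entry. The two arrays, the $N$ paths and the $2s$ bypass and return wires can be drawn in an $O(N)\times O(N)$ grid, with wires allowed to cross.

Remove each crossing by the standard three-addition gadget \cite{McColl}. If the left wire carries $\xi$ and the right wire carries $\xi'$, form $\zeta=\xi+\xi'$ between them. Then output $\zeta-\xi$ on the left and $\zeta-\xi'$ on the right. With copying nodes, the gadget is planar and has degree at most three. Its equations force the two values to be exchanged and determine its internal values, so (\ref{ker}) is preserved.

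After the grid is refined by a constant factor, the circuit is a subgraph of an $O(N)\times O(N)$ grid. For large $g$ we can therefore choose $N=\Omega(g)$ so that the circuit is a minor of $\G$. A minor of maximum degree three occurs as a subdivision. Place the subdivided circuit in $\G$, and give every unused node a row of the identity matrix. Lemma~\ref{lem:key} with $q=2$ yields message size at least $N/128$. Bounded values of $g$ are covered by $\beta(\G)\ge1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:3}]
Take $L=\log_2N$. Both $F$ and $F^T$ are submatrices of the real part of the discrete Fourier matrix. Compute them by the fast Fourier transform in real arithmetic. The circuit then has $\Theta(N\log N)$ nodes. Put
\begin{align*}
A(\theta)=\begin{bmatrix}H(\theta)^TH(\theta)+KI&-KI\\-KI&KI\end{bmatrix},
\end{align*}
where $K>0$ is so large that $\delta K$ exceeds every off-diagonal absolute row sum of $H^TH$ on $\Theta$. Then (\ref{near}) holds.

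The quadratic form of $A(\theta)$ is $\|H\xi\|_2^2+K\|\xi-\xi'\|_2^2$. So its kernel has the dimension in (\ref{ker}), and it is positive definite whenever it is invertible. In its graph, a circuit node is joined to at most three circuit neighbours, to at most three nodes with which it shares a successor, and to one new node. Thus $\Delta\le7$, and the graph does not depend on $\delta$. A parameter on the arc $u\to v$ enters the form only through $(\xi_v-\theta_{j\ell}\xi_u)^2$, so again $q=2$. Lemma~\ref{lem:key} gives message size at least $N/128=\Omega(n/\log n)$.
\end{IEEEproof}

The condition $T_{ij}=0$ for $j\notin\Nb_i$ was not used in this section. Also, on bounded-degree networks the nodes may know the data within any fixed distance, since this changes only the constant $q$ in Lemma~\ref{lem:key}.

\section{Examples}

\subsection{Example 1: Two Routes}

The role of the registers $c_i^v$ can be seen in one scalar loop. Suppose that the correction to an estimate $x$ returns along two routes, with gains $2$ and $-1$. If $x$ is kept at its own node, the update has three separately delayed terms, with weights $1$, $-2\gamma$ and $\gamma$. Their absolute values sum to $1+3\gamma$, which exceeds one for every step size $\gamma>0$.

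If instead half of $x$ travels along each route, in the same messages as the correction, the weights become $1/2-2\gamma$ and $1/2+\gamma$. For $\gamma\le1/4$ their absolute values sum to $1-\gamma$. The extra traffic carries no information that the other nodes need, yet it makes the loop stable under all bounded delays.

\subsection{Example 2: Trees, Grids and General Sparse Graphs}

On a tree of bounded degree, Theorem~\ref{thm:1} gives message size $O(\log n)$. On the square grid, recursive cutting along two adjacent rows or columns gives $h=O(\sqrt n)$, and Theorem~\ref{thm:2} gives a matching lower bound. On every graph, $h\le n$. The table collects these results for bounded-degree networks, in the model of Definition~\ref{def:solver}.

\begin{center}
\begin{tabular}{lcc}
\hline
Network & Generalised & All invertible\\
 & diag.\ dominant & matrices\\
\hline
Tree & $1$ & $O(\log n)$\\
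Square grid & $1$ & $\Theta(\sqrt n)$\\
Worst case & $1$ & $\Omega(n/\log n)$, $O(n)$\\
\hline
\end{tabular}
\end{center}

\section{Conclusion}

For local linear iterations that must tolerate all bounded delays and all condition numbers, dropping generalised diagonal dominance has a cost that depends on the network. With bounded degree, logarithmic messages suffice when the treewidth is bounded, and unbounded treewidth forces unbounded messages. In the worst case, an arbitrarily small relaxation of dominance already requires messages almost as long as the whole solution.

Several questions remain. The bounds in Corollary~\ref{cor} are polynomially apart on general networks. The step sizes in Theorem~\ref{thm:1} come from a compactness argument, and we do not know whether the same message size permits a useful rate. The lower bounds do not settle the case of a fixed condition number, or of links that preserve the order of messages. Finally, it would be interesting to know whether nonlinear coefficient messages, such as those in \cite{CZF}, can reduce the message size on networks of large treewidth.

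\section*{Appendix: Proof of Lemma~\ref{lem:nec}}

A trajectory of a factor lifts to a trajectory of $T$ with the same delays. So we may assume that $T$ is irreducible. Let $m=\max_i\dim Z_i$, and fix a basis in each space.

{\em Step 1: Extremal norms.} This step is a graph version of Protasov's construction for the 1-radius \cite{Protasov}. Consider the tuples $p=(p_j)$ of seminorms whose values on all the basis vectors sum to one. They form a convex set, which is compact under uniform convergence on bounded sets. Define $(\Psi p)_j(z)=\sum_ip_i(T_{ij}z)$. Apply Schauder's theorem to the normalised map $p\mapsto p+\Psi p$. This gives $\Psi p=\varrho p$ for some $\varrho\ge0$. The kernels of the $p_j$ form a proper invariant family, so they are zero. We have obtained norms with
\begin{align}
\sum_i\|T_{ij}z\|_i=\varrho\|z\|_j. \label{ext}
\end{align}
We assume $\varrho>1$ and construct an unbounded trajectory. If only one space is nonzero, zero delays suffice. So assume that at least two spaces are nonzero.

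{\em Step 2: Growth per transmission.} For $z\in Z_i$,
\begin{align}
T_{li}T_{ii}^az=0\ \text{ for all }l\ne i,\ 0\le a<m\quad\Longrightarrow\quad z=0. \label{obs}
\end{align}
Otherwise the vectors $T_{ii}^az$ would span an invariant family supported at $i$ alone. Put $e_a=\sum_{l\ne i}\|T_{li}T_{ii}^az\|_l$. By (\ref{ext}), $e_a=\varrho\|T_{ii}^az\|_i-\|T_{ii}^{a+1}z\|_i$, and hence
\begin{align*}
\sum_{a<R}e_a\ge\sum_{a<R}\varrho^{-a}e_a=\varrho\big(\|z\|_i-\|(T_{ii}/\varrho)^Rz\|_i\big).
\end{align*}
For $R=m$ and $z\ne0$, the middle expression is positive by (\ref{obs}). So $(T_{ii}/\varrho)^m$ has norm less than one. We can therefore fix $R$ and $\omega>1$ such that
\begin{align}
\sum_{a<R}\sum_{l\ne i}\|T_{li}T_{ii}^az\|_l\ge\omega\|z\|_i\qquad\text{for all }i,z. \label{grow}
\end{align}
Fix $0<\varepsilon<1$ with $(1-\varepsilon)\omega>1$.

{\em Step 3: Choice of delays.} Let $t$ be an integer, to be chosen in Step 4. Consider the products that alternate off-diagonal blocks with powers $T_{ll}^a$, $0\le a<R$, that begin and end with an off-diagonal block, and that contain at most $t$ off-diagonal blocks. Let $\mathcal U_i$ be the finite set of all rows of those products that act on $Z_i$. Take an integer
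\begin{align*}
\Lambda\ge\max\{m,\ R\lceil2/\varepsilon\rceil\max_i|\mathcal U_i|\}.
\end{align*}
Phase $p$ consists of the times $p\Lambda\le k\le(p+1)\Lambda$. For a row vector $u$, let $O_i^p(u)$ be the maximum minus the minimum of $uz_i(k)$ over this phase. Use zero delays in phase $0$. We claim that, in each later phase, delays of at most $2\Lambda$ can achieve
\begin{align}
O_i^p(u)\ge(1-\varepsilon)\sum_{a<R}\sum_{j\ne i}O_j^{p-1}(uT_{ii}^aT_{ij}) \label{osc}
\end{align}
for all $i$ and all $u\in\mathcal U_i$.

Let every node read only values from phase $p-1$, so that the nodes can be treated independently. Denote the double sum in (\ref{osc}) by $\Gamma$. Over $R$ consecutive steps,
\begin{align*}
uz_i(k+R)=uT_{ii}^Rz_i(k)+\sum_{a<R}\sum_{j\ne i}uT_{ii}^aT_{ij}\zeta_{ja},
\end{align*}
where each $\zeta_{ja}$ may be any value of $z_j$ from phase $p-1$. The largest and smallest possible outcomes differ by exactly $\Gamma$. Suppose that the values of $uz_i$ seen so far in the phase span an interval shorter than $(1-\varepsilon)\Gamma$. Then one of these two outcomes lengthens the interval by at least $\varepsilon\Gamma/2$, and we choose it. After at most $\lceil2/\varepsilon\rceil$ repetitions, (\ref{osc}) holds. Treating the rows $u\in\mathcal U_i$ in turn proves the claim.

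{\em Step 4: Divergence.} Let $E_p$ be the largest $O_j^p(u)$ over all rows $u$ of all off-diagonal blocks $T_{ij}$. There are $i\ne j$ and two values $\zeta,\zeta'$ of $z_j$ in phase $p$ such that $z=T_{ij}(\zeta-\zeta')$ has $\|z\|_\infty=E_p$.

Apply (\ref{osc}) $t$ times to a row of an off-diagonal block in phase $p+t$. Keep only the products whose rightmost block is this $T_{ij}$, and use $O_j^p(u'T_{ij})\ge|u'z|$. Summing over all the starting rows gives
\begin{align*}
\nu E_{p+t}\ge(1-\varepsilon)^t\sum\big\|T_{i_{t+1}i_t}T_{i_ti_t}^{a_t}\cdots T_{i_2i_1}T_{i_1i_1}^{a_1}z\big\|_{\ell^1}.
\end{align*}
Here $\nu$ is the number of rows of off-diagonal blocks. The sum is over all exponents below $R$ and all node sequences with $i_1=i$ and consecutive nodes distinct. By (\ref{grow}) and the equivalence of norms,
\begin{align*}
E_{p+t}\ge c_1\big((1-\varepsilon)\omega\big)^tE_p,
\end{align*}
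where $c_1>0$ does not depend on $t$. Choose $t$ so that $E_{p+t}\ge2E_p$.

It remains to make $E_0>0$. Irreducibility gives a nonzero off-diagonal block, so $T\ne I$. Choose $z(0)$ with $Tz(0)\ne z(0)$, and put $y(k)=z(k+1)-z(k)$. If $E_0=0$, then $T_{ij}y_j(k)=0$ for all $i\ne j$ and $k<\Lambda$. In that case $y_j(k)=T_{jj}^ky_j(0)$ for $k<m$, and (\ref{obs}) gives $y(0)=0$, a contradiction. Hence $E_0>0$, and the trajectory is unbounded although its delays are at most $2\Lambda$. We conclude that $\varrho\le1$, which is (\ref{dom}). \hfill$\blacksquare$

\end{document}
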